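# The vanishing cut-off limit of MC-fPINNs: a sharp consistency threshold and a hidden boundary penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** MC-fPINNs truncate the sampled radius in the fractional Laplacian at a level $\epsilon$. Their error analysis uses networks that vanish on the boundary and have Lipschitz constant at most $B$. We determine what the method converges to as $\epsilon\to0$ and $B\to\infty$, for the fractional Poisson equation of order $\alpha$ and for its inverse source problem. If $\alpha\le1$, the limit is always the true solution. If $\alpha>1$, the limiting loss contains an extra term: an explicit multiple of the boundary integral of the cubed modulus of the fractional normal derivative. As a result, a nonzero nonnegative source and its solution are recovered if and only if $B\epsilon^{\alpha/2}\to\infty$. The theorem covers every Hölder exponent and every smooth bounded domain in dimension $d\ge2$. It shows that the method can fail even when the trial class contains the exact solution. A weight in the residual removes the restriction.

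## 1 Introduction

The fractional Poisson equation models diffusion with long jumps. It is hard to solve numerically because the operator is nonlocal and singular, and because solutions behave like $\delta^{\alpha/2}$, where $\delta$ is the distance to the boundary.

Several neural solvers have been designed for it. Pang et al. [16] combined physics-informed networks with difference formulas. Guo et al. [11] replaced those formulas by Monte Carlo sampling of a direction and a radius, which gives the MC-fPINNs method. To avoid dividing by tiny numbers, they raise every sampled radius below $\epsilon$ to $\epsilon$. Hu et al. [13] noted the sensitivity to this parameter and used radial quadrature instead. Ma et al. [15] adapted the quadrature to the boundary and built a factor comparable to $\delta^{\alpha/2}$ into the network.

Sheng, Wu, Yang and Yuan [19] applied MC-fPINNs to the inverse source problem and bounded the excess loss. Their networks vanish on $\partial\Omega$ and are bounded by a constant $B$ in $W^{1,\infty}$. Their analysis assumes $\alpha<1$, keeps $\epsilon$ and $B$ fixed, and identifies the mean of the truncated estimator with the fractional Laplacian. Their experiments go up to $\alpha=1.8$.

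Since $\epsilon>0$ causes a bias and solutions are generally not Lipschitz, convergence requires $\epsilon\to0$ and $B\to\infty$. We ask whether this is enough when network size and sample size are unlimited. Our contributions are the following.

- We compute the $\Gamma$-limit of the expected loss (Theorem 4.6). Let $M_\epsilon\asymp\epsilon^{-\alpha}$ be the mass of the truncated kernel, and suppose that $\sqrt{M_\epsilon}/B\to\kappa$. For $\alpha>1$, the residual term converges to
$$\|(-\Delta)^{\alpha/2}u-f\|_{L^2(\Omega)}^2+\frac{\kappa}{3}\,\Gamma\Big(1+\frac\alpha2\Big)^3\int_{\partial\Omega}\Big|\frac{u}{\delta^{\alpha/2}}\Big|^3 .$$
For $\alpha\le1$ the boundary term is absent.
- We obtain the exact condition for consistency (Theorem 4.7). For $\alpha>1$ and trial functions bounded by $B\delta^\beta$, it is $B\epsilon^{\alpha(\beta-1/2)}\to\infty$. The only exceptions are the sources in a subspace of infinite codimension, which contains the test problem of [19].
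- We show that weighting the residual by $(\delta+\epsilon)^{\alpha/2}$ gives consistency with no relation between $\epsilon$ and $B$ (Proposition 4.8).

The closest analytical work known to us is by Felmer and Topp [9]. For a related truncation, they showed that exact solutions of the truncated equation converge to the fractional solution, although they may jump at the boundary. Our result identifies the least-squares cost of forbidding that jump. Other failures of residual minimization, for local equations, are studied in [7, 14]. The appearance of a new term at a critical scale is reminiscent of [6].

We use Grubb's regularity theory [10] and adapt two known techniques. These are renewal functions as boundary profiles, as in [2], and local translations, as in [3, 18].

Section 2 fixes the problem and the notation. Section 3 derives the expected loss and defines its limit. Section 4 contains the convergence analysis, Section 5 gives explicit examples, and Section 6 concludes.

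## 2 Preliminary

### 2.1 Problem Setup

Let $d\ge2$, let $\Omega\subset\mathbb R^d$ be a bounded $C^\infty$ domain, and let $0<\alpha<2$ and $s=\alpha/2$. Given $f^*\in L^2(\Omega)$, let $u^*\in H^s(\mathbb R^d)$ solve
$$(-\Delta)^{s}u^*=f^*\ \text{ in }\Omega,\qquad u^*=0\ \text{ in }\mathbb R^d\setminus\Omega .$$
Here
$$(-\Delta)^su(x)=\mathrm{P.V.}\int(u(x)-u(x+h))\,K_0(dh),\qquad K_0(dh)=C_{d,\alpha}|h|^{-d-\alpha}dh,$$
and $C_{d,\alpha}$ is chosen so that the symbol is $|k|^\alpha$.

We treat two problems together. Each is specified by a set $\mathcal F$ of admissible sources and a weight $\omega$ on the measurements.

- **Forward problem:** $\mathcal F=\{f^*\}$ and $\omega=0$.
- **Inverse source problem:** $\mathcal F=\{f:\|f\|_{L^\infty(\Omega)}\le B_f\}$, where $B_f>\|f^*\|_{L^\infty(\Omega)}$, and $\omega>0$.

### 2.2 Notations of Neural Networks and Fractional Function Spaces

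We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$. Elements of $L^2(\Omega)$ are extended by zero.

Let $\rho$ be the signed distance to $\partial\Omega$, positive in $\Omega$, and let $\delta=\rho_+$. Fix a tubular neighbourhood $\Sigma=\{|\rho|<\rho_0\}$ on whose closure $\rho$ is smooth, and put $S_\ell=\{0<\rho<\ell\}$. If $\nu$ is the inner normal, the coordinates $x=y+t\nu(y)$, $y\in\partial\Omega$, satisfy $dx=(1+O(t))\,dt\,dy$ in $\Sigma$.

For $0<\beta\le1$, let $[u]_\beta$ be the $\beta$-Hölder seminorm on $\mathbb R^d$, and set
$$\mathcal H^\beta_B=\{u:\ u=0\text{ outside }\Omega,\ [u]_\beta\le B\}.$$

**Definition 2.1.** A trial class $\mathcal U\subset L^2(\Omega)$ has *type $(\beta,B)$* if every $u\in\mathcal U$ satisfies $|u|\le B\delta^\beta$ and the $L^2$-closure of $\mathcal U$ contains $\mathcal H^\beta_B$.

Let $u_{NN}$ range over $\tanh$ networks of all sizes. These are dense in $C^1(\overline\Omega)$ [12]. There are two main examples.

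1. Let $b$ be a smooth defining function of $\Omega$, such as $1-|x|^2$ for the unit ball. Then $\{b_+u_{NN}:[b_+u_{NN}]_1\le B\}$ has type $(1,B)$. This class combines the ansatz and the gradient bound of [19]. To check density, replace $u\in\mathcal H^1_B$ by $(1-\eta)\operatorname{sgn}(u)(|u|-\eta)_+$ and mollify. This gives $\psi\in C_c^\infty(\Omega)$ with $[\psi]_1<B$. Then approximate $\psi/b$ in $C^1(\overline\Omega)$.
2. The class $\{\delta^\beta u_{NN}:\|u_{NN}\|_{L^\infty(\Omega)}\le B\}$ has type $(\beta,B)$.

Put $Au=((-\Delta)^su)|_\Omega$ and
$$\mathcal D=\{u\in H^s(\mathbb R^d):\ u=0\text{ outside }\Omega,\ Au\in L^2(\Omega)\}.$$
The map $A:\mathcal D\to L^2(\Omega)$ is bijective, and $\|u\|\le C\|Au\|$. We give $\mathcal D$ the norm $\|Au\|$. Define
$$V_0(t)=\frac{t_+^s}{\Gamma(1+s)},\qquad \mathcal C=\{\phi V_0(\rho)+\psi:\ \phi\in C_c^\infty(\Sigma),\ \psi\in C_c^\infty(\Omega)\}.$$

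**Lemma 2.2** (Grubb [10, Theorems 2 and 4 and Section 5]).

(i) $A\mathcal C=C^\infty(\overline\Omega)$. In particular, $\mathcal C$ is dense in $\mathcal D$.

(ii) If $\alpha>1$, the map $\tau(\phi V_0(\rho)+\psi)=\phi|_{\partial\Omega}$ extends to a bounded surjection $\tau:\mathcal D\to H^{s-1/2}(\partial\Omega)$. Its kernel is the closure of $C_c^\infty(\Omega)$ in $\mathcal D$.

In the notation of [10], $\mathcal D=H^{s(2s)}(\overline\Omega)$ and $\ker\tau=H^{(s+1)(2s)}(\overline\Omega)=\dot H^{2s}(\overline\Omega)$. The function $\tau u=\Gamma(1+s)(u/\delta^s)|_{\partial\Omega}$ is the fractional normal derivative.

## 3 Methodology

### 3.1 The Expected MC-fPINNs Loss

Fix $0<\epsilon<r_0$. Following [11, 19], sample $\xi$ uniformly on $S^{d-1}$, and independently sample $r_I/r_0\sim\mathrm{Beta}(2-\alpha,1)$ and $r_0/r_o\sim\mathrm{Beta}(\alpha,1)$. With $r_\epsilon=\max\{\epsilon,r_I\}$, the estimator is
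$$\hat Lu(x)=\frac{C_{d,\alpha}|S^{d-1}|}{2}\left[\frac{r_0^{2-\alpha}}{2-\alpha}\,\frac{2u(x)-u(x-r_\epsilon\xi)-u(x+r_\epsilon\xi)}{r_\epsilon^2}+\frac{2u(x)-u(x-r_o\xi)-u(x+r_o\xi)}{\alpha r_0^{\alpha}}\right].$$
Since $\mathbb P(r_I<\epsilon)=(\epsilon/r_0)^{2-\alpha}$, its mean is the bounded operator
$$L_\epsilon u(x)=\int(u(x)-u(x+h))\,K_\epsilon(dh)=M_\epsilon u(x)-(K_\epsilon*u)(x).\tag{3.1}$$
The measure $K_\epsilon$ is the restriction of $K_0$ to $\{|h|>\epsilon\}$, plus the uniform measure of mass $C_{d,\alpha}|S^{d-1}|\epsilon^{-\alpha}/(2-\alpha)$ on $\{|h|=\epsilon\}$. Its total mass is
$$M_\epsilon=\frac{2^\alpha\,\Gamma(d/2+s)}{\Gamma(d/2)\,\Gamma(2-s)}\,\epsilon^{-\alpha}.$$

The empirical loss multiplies two conditionally independent copies of $\hat Lu-f$ and adds a data misfit. Centred measurement noise of finite variance contributes only a constant to its expectation. After dropping this constant, the expected loss is
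$$\mathcal L_\epsilon(u,f)=\|L_\epsilon u-f\|^2+\omega\|u-u^*\|^2.$$
This functional is continuous on $L^2(\Omega)\times L^2(\Omega)$. Hence restricting $f$ to networks in the inverse problem does not change its infimum.

We use only the following property of the kernel. The results therefore also apply when the singularity is deleted or capped.

**Assumption 3.1.** We have $K_\epsilon(E)=\epsilon^{-\alpha}\mu(E/\epsilon)$, where $\mu$ is a finite, nonnegative, rotation-invariant measure with $\mu(\{0\})=0$ and $\mu=K_0$ on $\{|h|>1\}$. Its mass is $|\mu|$, and $M_\epsilon=|\mu|\epsilon^{-\alpha}$.

Because $d\ge2$, the one-dimensional marginals of $\mu$ are absolutely continuous.

### 3.2 The Limiting Loss

Fix $\beta\in(0,1]$. Let $\epsilon_n\to0$ and $B_n\to\infty$, and let $\mathcal U_n$ have type $(\beta,B_n)$. We abbreviate the index $\epsilon_n$ to $n$. After passing to a subsequence, we may assume that
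$$\kappa_n:=\frac{M_n^{\beta-1/2}}{B_n}\longrightarrow\kappa\in[0,\infty].$$

Set $P_\kappa=0$ if $\alpha\le1$ or $\kappa=0$. For $\alpha>1$ and $0<\kappa<\infty$, set
$$P_\kappa(u)=\frac{2\beta^2\kappa^{1/\beta}}{(1+\beta)(1+2\beta)}\int_{\partial\Omega}|\tau u|^{2+1/\beta}\,dy.$$
For $\alpha>1$ and $\kappa=\infty$, set $P_\infty(u)=0$ if $\tau u=0$, and $P_\infty(u)=\infty$ otherwise. In the last two cases, direct integration gives
$$P_\kappa(u)=\int_{\partial\Omega}\int_0^\infty\big(|\tau u(y)|-t^\beta/\kappa\big)_+^2\,dt\,dy.\tag{3.2}$$
The limiting loss on $\mathcal D\times\mathcal F$ is
$$\mathcal J_\kappa(u,f)=\|Au-f\|^2+\omega\|u-u^*\|^2+P_\kappa(u).$$

## 4 Error Analysis

The term $P_\kappa$ comes from a boundary layer of width $1/M_\epsilon$. This is much thinner than $\epsilon$ exactly when $\alpha>1$. After some basic estimates, we construct approximate solutions in Section 4.2 and control arbitrary functions in the layer in Section 4.3. Constants $C$ do not depend on $\epsilon\in(0,1]$ or on $n$.

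### 4.1 Basic Estimates

The symbol of $L_\epsilon$ is $m_\epsilon(k)=\epsilon^{-\alpha}m(\epsilon k)$, where $m(k)=\int(1-\cos k\cdot h)\,\mu(dh)$. The function $m$ is bounded and equals $|k|^\alpha+O(|k|^2)$ near $0$. The contribution of $\{|h|>1\}$ to $m$ is continuous, positive for $k\ne0$, and has a positive limit at infinity. Hence
$$m_\epsilon(k)\asymp\min\{|k|,1/\epsilon\}^\alpha,\qquad m_\epsilon(k)\to|k|^\alpha.\tag{4.1}$$
In particular, $L_\epsilon\psi\to A\psi$ in $L^2(\Omega)$ for $\psi\in C_c^\infty(\Omega)$. For $q>\alpha$ and $r\ge\epsilon$, we also have
$$\int_{|h|\le r}(|h|+\epsilon)^qK_\epsilon(dh)\le Cr^{q-\alpha}.\tag{4.2}$$
For $w\in L^2(\Omega)$, define the energy
$$\mathcal E_\epsilon(w)=\langle L_\epsilon w,w\rangle=\frac12\iint(w(x+h)-w(x))^2K_\epsilon(dh)\,dx.$$

**Lemma 4.1.**

(i) $\|(\delta+\epsilon)^{-s}w\|^2\le C\mathcal E_\epsilon(w)\le C'\|(\delta+\epsilon)^sL_\epsilon w\|^2$.

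(ii) If $\mathcal E_n(u_n)$ is bounded, a subsequence of $(u_n)$ converges in $L^2(\Omega)$ to some $u\in H^s(\mathbb R^d)$. Along it, $L_nu_n\to(-\Delta)^su$ as distributions in $\Omega$.

(iii) Let $\alpha>1$ and $T>0$. There are numbers $\eta_\epsilon\to0$ such that
$$K_\epsilon(S_{T/M_\epsilon}-x)\le\eta_\epsilon(\delta(x)+\epsilon)^{-\alpha}\qquad\text{for all }x\in\mathbb R^d.$$

*Proof.* (i) We have $\mathcal E_\epsilon(w)\ge\int_\Omega w(x)^2K_\epsilon(\Omega^c-x)\,dx$. Every ball of radius $R$ centred on $\partial\Omega$ meets $\Omega^c$ in measure at least $cR^d$. Centre the ball at a boundary point nearest to $x$, and take $R$ to be a large fixed multiple of $\delta(x)+\epsilon$. Removing the ball of radius $\epsilon$ about $x$ leaves at least half of this measure. Thus $K_\epsilon(\Omega^c-x)\ge c'(\delta(x)+\epsilon)^{-\alpha}$, which gives the first inequality. The second follows from the first and the Cauchy–Schwarz inequality.

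(ii) By (i), a subsequence converges weakly in $L^2(\Omega)$. Its Fourier transforms converge pointwise and boundedly. By (4.1),
$$\int_{|k|>R}|\hat u_n|^2\,dk\le C\min\{R,1/\epsilon_n\}^{-\alpha},$$
so the convergence is strong. Fatou's lemma gives $u\in H^s$. Finally, $\langle L_nu_n,\psi\rangle=\langle u_n,L_n\psi\rangle\to\langle u,A\psi\rangle$ for $\psi\in C_c^\infty(\Omega)$.

(iii) Put $\ell=T/M_\epsilon=o(\epsilon)$. For small $\epsilon$, a point of $S_\ell$ at distance greater than $\epsilon$ from $x$ is at distance at least $(\delta(x)+\epsilon)/3$. A ball of radius $r\ge\ell$ meets $S_\ell$ in measure at most $C\ell r^{d-1}$. Summing over dyadic annuli bounds the contribution of $|h|>\epsilon$ by $C(\ell/\epsilon)(\delta(x)+\epsilon)^{-\alpha}$.

The jumps $|h|\le\epsilon$ contribute only if $\delta(x)\le2\epsilon$. By Taylor's formula for $\rho$, those with $x+h\in S_\ell$ lie in a slab of width $\ell+C\epsilon^2=o(\epsilon)$. The marginal of $\mu$ is absolutely continuous, so such slabs have $K_\epsilon$-measure $o(\epsilon^{-\alpha})$, uniformly in their position. ∎

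### 4.2 Approximation Error

For a function $W$ on $\mathbb R$ and $\epsilon\ge0$, write
$$\Lambda_\epsilon W(t)=\int(W(t)-W(t+h_1))\,K_\epsilon(dh).$$
When $\epsilon=0$, integrals are principal values and $L_0=(-\Delta)^s$. It is classical that $\Lambda_0V_0=0$ on $(0,\infty)$ [17].

**Lemma 4.2.** Let $\alpha>1$. There are nondecreasing functions $V_\epsilon$, vanishing on $(-\infty,0]$, with the following properties as $\epsilon\to0$.

(i) $\Lambda_\epsilon V_\epsilon=0$ on $(0,\infty)$, $V_\epsilon\to V_0$ locally uniformly, and
$$|V_\epsilon(t)-V_\epsilon(t')|\le C(|t-t'|+\epsilon)^s.\tag{4.3}$$

(ii) For each $T$, $\sqrt{M_\epsilon}\,V_\epsilon(t/M_\epsilon)\to1$ uniformly for $0<t\le T$.

(iii) There are functions $\tilde V_\epsilon$ on $[0,\infty)$ that also satisfy (4.3), with
$$\tilde V_\epsilon(0)=M_\epsilon^{-1/2},\qquad \operatorname{Lip}\tilde V_\epsilon=o(\sqrt{M_\epsilon}),\qquad M_\epsilon\|\tilde V_\epsilon-V_\epsilon\|_{L^2(0,\infty)}\to0.$$

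*Proof.* Let $p$ be the density of $h_1$ under $\mu/|\mu|$. It is even and equals $c|t|^{-1-\alpha}$ for $|t|>1$. Let $(Z_j)$ be the random walk with step density $p$. Let $U(t)$ be the expected number of its ascending ladder points in $[0,t]$, counting the initial point, and put $U=0$ on $(-\infty,0)$.

We use the following classical facts [8, Chapters XI, XII and XVIII], [20]. The function $U$ is subadditive on $[0,\infty)$, $U(0)=1$, and $U=p*U$ on $[0,\infty)$. Moreover, for $\lambda>0$,
$$\int_{[0,\infty)}e^{-\lambda t}\,dU(t)=\exp\sum_{j\ge1}\frac1j\,\mathbb E\big[e^{-\lambda Z_j};Z_j>0\big].$$
By symmetry, each expectation equals $\frac12\mathbb Ee^{-\lambda|Z_j|}$. Insert $e^{-\lambda|z|}=\pi^{-1}\int e^{i\lambda kz}(1+k^2)^{-1}dk$. We may sum under the integral, because $\log(1-|\hat p|)$ is bounded apart from a logarithmic singularity at $0$. This gives
$$\int_{[0,\infty)}e^{-\lambda t}\,dU(t)=\exp\Big(-\frac1\pi\int_0^\infty\frac{\log(m(\lambda ke_1)/|\mu|)}{1+k^2}\,dk\Big)\sim|\mu|^{1/2}\lambda^{-s}\qquad(\lambda\to0).$$
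The last step uses (4.1), dominated convergence and $\int_0^\infty(1+k^2)^{-1}\log k\,dk=0$.

By Karamata's Tauberian theorem, $U(t)\sim|\mu|^{1/2}V_0(t)$ as $t\to\infty$. Define
$$V_\epsilon(t)=M_\epsilon^{-1/2}U(t/\epsilon)\qquad(t>0).$$
Then (i) holds, with (4.3) following from subadditivity.

On $(0,\infty)$ we have $dU=p*dU$, so $U$ is locally absolutely continuous on $[0,\infty)$. This gives (ii), since $\epsilon M_\epsilon\to\infty$.

For (iii), extend the density $U'$ by zero to the negative half-line. Write $p=p_1+p_2$ with $p_i\ge0$, $\int p_1\le\frac12$ and $p_2\le C(1+|t|)^{-1-\alpha}$. By subadditivity, the integrals of $U'$ over unit intervals are uniformly bounded. Thus $p_2*U'\le C$, and $p_1^{*j}*U'\to0$ in $L^1_{\rm loc}$. Iterating the inequality $U'\le p+C+p_1*U'$ yields
$$U'\le\bar p+2C,\qquad \bar p=\sum_{j\ge0}p_1^{*j}*p\in L^1(\mathbb R).$$
Consequently $U=U_1+U_2$ on $[0,\infty)$, where $U_1(t)=\int_0^{t_+}\min\{U',\bar p\}$ and $U_2$ is Lipschitz with $U_2(0)=1$.

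Put
$$\lambda=\epsilon M_\epsilon,\qquad \tilde U_1(t)=\lambda\int_{t-1/\lambda}^tU_1,\qquad \eta=\sup_t\big(U_1(t)-U_1(t-1/\lambda)\big).$$
Then $\eta\to0$, $\operatorname{Lip}\tilde U_1\le\lambda\eta$, $0\le U_1-\tilde U_1\le\eta$, and $\int(U_1-\tilde U_1)\le C/\lambda$. The function $\tilde V_\epsilon(t)=M_\epsilon^{-1/2}(\tilde U_1+U_2)(t/\epsilon)$ therefore satisfies
$$\operatorname{Lip}\tilde V_\epsilon\le\sqrt{M_\epsilon}\,(\eta+C/\lambda),\qquad M_\epsilon^2\|\tilde V_\epsilon-V_\epsilon\|_{L^2(0,\infty)}^2\le C\eta.$$
It satisfies (4.3) because $|\tilde V_\epsilon-V_\epsilon|\le C\epsilon^s$. ∎

The next lemma transfers one-dimensional profiles to a curved boundary. Monotonicity takes the place of derivative estimates.

**Lemma 4.3.** Let $0<\alpha<2$ and $0\le\epsilon_n\to0$. Let $W_n$ be nondecreasing functions that vanish on $(-\infty,0]$, satisfy (4.3) with $\epsilon=\epsilon_n$, and converge pointwise to $V_0$. If $\epsilon_n=0$, assume that $W_n$ is smooth on $(0,\infty)$. Then, for $\phi\in C_c^\infty(\Sigma)$,
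$$R_n:=L_n(\phi W_n(\rho))-\phi\,(\Lambda_nW_n)(\rho)\longrightarrow A(\phi V_0(\rho))\quad\text{in }L^2(\Omega).$$

*Proof.* Let a subscript $h$ denote evaluation at $x+h$. Since $|\nabla\rho|=1$ in $\Sigma$, rotation invariance gives
$$R_n(x)=\int\big[\phi W_n(\rho+\nabla\rho\cdot h)-\phi_hW_n(\rho_h)\big]K_n(dh),$$
where the first term is zero outside $\operatorname{supp}\phi$.

Fix a small $r>0$, and take $n$ so large that $\epsilon_n\le r$. The integrand is bounded by $C(1+|h|)^s$. By dominated convergence, the integral over $|h|>r$ converges in $L^2(\Omega)$ to the corresponding integral for $(K_0,V_0)$.

It remains to bound the $L^2(\Omega)$ norm of the integral over $|h|\le r$ by $Cr^\gamma$ for some $\gamma>0$. Indeed, that bound also applies to $(K_0,V_0)$, for which the full integral is $A(\phi V_0(\rho))$.

Split the integrand as
$$\phi\big[W_n(\rho+\nabla\rho\cdot h)-W_n(\rho_h)\big]+(\phi-\phi_h)W_n(\rho)+(\phi-\phi_h)\big(W_n(\rho_h)-W_n(\rho)\big).$$
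By symmetry and (4.2), the second term contributes $O(r^{2-\alpha})$. By (4.2) and (4.3), the third contributes $O(r^{1-s})$.

For the first term, let $|h|=t\le r$. On $\operatorname{supp}\phi$ we have $|\rho_h-\rho-\nabla\rho\cdot h|\le C_0t^2\le t$. Let $g_t$ be the convolution of the density of $t\xi_1$ with the indicator of $[-C_0t^2,C_0t^2]$. It is supported in $[-2t,2t]$. By monotonicity, the mean of the absolute value of the first term over $\{|h|=t\}$ is at most $|\phi|\,(g_t*dW_n)(\rho)$.

The density of $\xi_1$ is $c(1-a^2)^{(d-3)/2}$ on $(-1,1)$, and it lies in $L^q$ for every $q<2$. Young's inequality gives $\|g_t\|_{L^2}\le Ct^\theta$ with $\theta=2-1/q$. Since $s<1$, we can choose $q\in(1,2)$ so that $\theta>3s/2$. By the Cauchy–Schwarz inequality and (4.3),
$$\int_0^{\rho_0}(g_t*dW_n)^2\le\sup_a dW_n([a-2t,a+2t])\;dW_n([0,\rho_0+2t])\;\|g_t\|_{L^2}^2\le C(t+\epsilon_n)^{s+2\theta}.$$
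By Minkowski's inequality and (4.2), the first term contributes $O(r^{\theta-3s/2})$ in $L^2(\Omega)$. ∎

**Corollary 4.4.** Let $u\in\mathcal D$.

(i) There are $\psi_j\in C_c^\infty(\Omega)$ with $\|\psi_j-u\|+\|\delta^sA(\psi_j-u)\|\to0$. If $\alpha\le1$, then $C_c^\infty(\Omega)$ is dense in $\mathcal D$.

(ii) If $\alpha>1$ and $T>0$, there are $z_n\in L^2(\Omega)$ such that $z_n\to u$ and $L_nz_n\to Au$ in $L^2(\Omega)$, and
$$\sqrt{M_n}\,z_n\big(y+t\nu(y)/M_n\big)\to\tau u(y)\quad\text{in }L^2(\partial\Omega\times(0,T)).$$

*Proof.* By Lemma 2.2 and a diagonal argument, it suffices to treat $u=\phi V_0(\rho)+\psi\in\mathcal C$. For (ii), take $z_n=\phi V_n(\rho)+\psi$ and apply Lemmas 4.2 and 4.3.

For (i), choose a smooth nondecreasing $\zeta$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $W_j(t)=V_0(t)\zeta(jt)$ and $\psi_j=\phi W_j(\rho)+\psi$. Then $\Lambda_0W_j(t)=j^s\Phi(jt)$, where $\Phi=\Lambda_0W_1$ is bounded on $(0,\infty)$. Since $W_1-V_0$ has compact support, $\Phi(t)=O(t^{-1-\alpha})$ as $t\to\infty$. Thus
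$$\|\Lambda_0W_j\|^2_{L^2(0,\infty)}\le Cj^{\alpha-1},\qquad \|t^s\Lambda_0W_j\|^2_{L^2(0,\infty)}\le C/j.$$
Lemma 4.3 with $\epsilon_j=0$ gives the first assertion. If $\alpha\le1$, it also shows that $(\psi_j)$ is bounded in $\mathcal D$, so $\psi_j\rightharpoonup u$ in $\mathcal D$. The closure of the subspace $C_c^\infty(\Omega)$ is weakly closed, and therefore contains $u$. ∎

### 4.3 Boundary Layer Error

**Lemma 4.5.** Let $\alpha>1$. Suppose that $w_n\to0$ in $L^2(\Omega)$ and that $\|L_nw_n\|$ is bounded. Then, for every $T>0$,
$$\|K_n*w_n\|_{L^2(S_{T/M_n})}\to0.$$

*Proof.* We omit the index $n$.

*Step 1: localization.* Choose finitely many smooth functions $\chi$ whose sum is $1$ near $\partial\Omega$. Each is compactly supported in an open ball $N$ for which there are a unit vector $e$ and $r_*>0$ with
$$\rho(x+re)\ge\rho(x)+r/2\qquad(x\in N,\ 0\le r\le r_*).\tag{4.4}$$
For large $n$, both $|K*((1-\sum\chi)w)|$ on $S_{T/M}$ and $|K*(\chi w)|$ outside $N$ are at most $C\|w\|$. This is because only jumps of length bounded below contribute. It therefore suffices to prove that
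$$\|K*v\|_{L^2(Q)}\to0,\qquad v=\chi w,\quad Q=S_{T/M}\cap N.$$

We have
$$Lv=\chi Lw+wL\chi-\int(\chi(x+h)-\chi(x))(w(x+h)-w(x))\,K(dh).$$
By (4.2), $|L\chi|\le C$, and the last term has norm at most $C\mathcal E(w)^{1/2}$. Lemma 4.1(i) now gives $\|Lv\|\le C$.

*Step 2: translations.* Put $D_rv=v-v(\cdot-re)$. For $0<r\le r_*$, (4.4) shows that $D_rv$ vanishes outside $\Omega$ and equals $v$ on $S_{r/2}$. By translation invariance of the energy,
$$\mathcal E(D_rv)=2\langle Lv,D_rv\rangle\le C\|D_rv\|.\tag{4.5}$$
By (4.1), $|1-e^{-irk\cdot e}|^2\le C(r+\epsilon)^\alpha m_\epsilon(k)$. Hence
$$\|D_r^2v\|_{L^2(\mathbb R^d)}^2\le C(r+\epsilon)^\alpha\|D_rv\|.$$
Let $a(r)=\|D_rv\|_{L^2(\mathbb R^d)}/r$. The identity $2D_r=D_{2r}+D_r^2$ gives
$$a(r)\le a(2r)+C(r+\epsilon)^sr^{-1/2}a(r)^{1/2}.$$
Solving this quadratic inequality and using $\epsilon^s\asymp M^{-1/2}$, we get
$$a(r)^{1/2}\le a(2r)^{1/2}+Cr^{s-1/2}+C(Mr)^{-1/2}.$$
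Let $r\le r_1\le r_*$, and iterate until $2^jr>r_1$. Since $s>1/2$, the geometric sums give
$$a(r)^{1/2}\le(2\|v\|/r_1)^{1/2}+Cr_1^{s-1/2}+C(Mr)^{-1/2}.$$
Take $r=R/M$ with $R$ fixed, and multiply by $\sqrt R$. Let $n\to\infty$ and then $r_1\to0$. We obtain
$$\limsup_{n\to\infty}M\|D_{R/M}v\|\le C_1,\qquad\text{with }C_1\text{ independent of }R.\tag{4.6}$$

*Step 3: averaging over disjoint layers.* On $S_{R/M}$ we have $K*v=MD_{2R/M}v-Lv$. Thus
$$\limsup_{n\to\infty}\|K*v\|_{L^2(S_{R/M})}\le C_2,\qquad\text{with }C_2\text{ independent of }R.\tag{4.7}$$
Next, fix $R$ and $R'$. By the Cauchy–Schwarz inequality, Lemma 4.1(iii) and (i), (4.5) and (4.6),
$$\|K*D_{R/M}v\|^2_{L^2(S_{R'/M})}\le M\int(D_{R/M}v)^2\,K(S_{R'/M}-x)\,dx\le o(1)\,M\mathcal E(D_{R/M}v)\to0.\tag{4.8}$$

Fix an integer $J$. By (4.4), the sets $Q+(2jT/M)e$, $0\le j<J$, are disjoint subsets of $S_{2JT/M}$. By (4.8), the $L^2$ norm of $K*v$ on each of them equals $\|K*v\|_{L^2(Q)}+o(1)$. Now (4.7) yields
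$$J\limsup_{n\to\infty}\|K*v\|^2_{L^2(Q)}\le C_2^2.$$
Letting $J\to\infty$ completes the proof. ∎

### 4.4 Convergence of the MC-fPINNs Method

**Theorem 4.6.** Let Assumption 3.1 hold, and let $\epsilon_n$, $B_n$, $\mathcal U_n$ and $\kappa$ be as in Section 3.2. The following statements hold for both the forward and the inverse problem.

(i) Every sequence $(u_n,f_n)\in\mathcal U_n\times\mathcal F$ with bounded loss has a subsequence along which $u_n\to u$ and $f_n\rightharpoonup f$ in $L^2(\Omega)$. Along any such subsequence, $(u,f)\in\mathcal D\times\mathcal F$ and
$$\liminf\mathcal L_n(u_n,f_n)\ge\mathcal J_\kappa(u,f).$$

(ii) If $\mathcal J_\kappa(u,f)<\infty$, there are $u_n\in\mathcal U_n$ with $u_n\to u$ in $L^2(\Omega)$ and $\mathcal L_n(u_n,f)\to\mathcal J_\kappa(u,f)$.

(iii) The functional $\mathcal J_\kappa$ has a unique minimizer $(u_\kappa,f_\kappa)$, and $\inf_{\mathcal U_n\times\mathcal F}\mathcal L_n\to\min\mathcal J_\kappa$. If $(\hat u_n,\hat f_n)\in\mathcal U_n\times\mathcal F$ attains the infimum up to $o(1)$, then $\hat u_n\to u_\kappa$ and $\hat f_n\rightharpoonup f_\kappa$ in $L^2(\Omega)$.

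*Proof.* (i) The set $\mathcal F$ is weakly compact, and $\|L_nu_n\|$ is bounded. Lemma 4.1 gives the subsequence, shows that $u\in\mathcal D$, and shows that $g_n:=L_nu_n-f_n\rightharpoonup Au-f$. If $\alpha\le1$ or $\kappa=0$, weak lower semicontinuity finishes the proof.

Let $\alpha>1$ and $\kappa>0$, and fix $T$. Since $|S_{T/M_n}|\to0$, removing this layer does not change the weak limit of $g_n$. Hence
$$\liminf\|g_n\|^2_{L^2(\Omega\setminus S_{T/M_n})}\ge\|Au-f\|^2.\tag{4.9}$$
Take $z_n$ from Corollary 4.4(ii). By (3.1),
$$g_n=M_n(u_n-z_n)-K_n*(u_n-z_n)+L_nz_n-f_n.$$
The second term tends to zero in $L^2(S_{T/M_n})$ by Lemma 4.5. The third does so because $L_nz_n$ converges strongly. The fourth does so because $f_n$ is either fixed or uniformly bounded.

At $x=y+t\nu(y)/M_n$, the bound $|u_n|\le B_n\delta^\beta$ reads $\sqrt{M_n}|u_n(x)|\le t^\beta/\kappa_n$. Therefore
$$\|M_n(u_n-z_n)\|^2_{L^2(S_{T/M_n})}\ge(1-o(1))\int_{\partial\Omega}\int_0^T\big(\sqrt{M_n}|z_n(x)|-t^\beta/\kappa_n\big)_+^2\,dt\,dy.$$
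The right side converges to $\int_{\partial\Omega}\int_0^T(|\tau u|-t^\beta/\kappa)_+^2\,dt\,dy$. Add (4.9) and the data term, let $T\to\infty$, and use (3.2).

(ii) By continuity of $\mathcal L_n$, it is enough to find $u_n\in\mathcal H^\beta_{B_n}$.

If $\alpha\le1$ or $\kappa=\infty$, then $u$ is a limit in $\mathcal D$ of functions $\psi\in C_c^\infty(\Omega)$, by Corollary 4.4(i) or Lemma 2.2(ii). Each $\psi$ belongs to $\mathcal H^\beta_{B_n}$ for large $n$, and $L_n\psi\to A\psi$. A diagonal sequence has the required properties.

Now let $\alpha>1$ and $\kappa<\infty$. We first reduce to $u\in\mathcal C$. If $\kappa=0$, this follows from density. If $\kappa>0$, mollify $\tau u$ in local charts to get smooth $\varphi_j\to\tau u$ in both $H^{s-1/2}$ and $L^{2+1/\beta}$. The open mapping theorem gives $u^{(j)}\to u$ in $\mathcal D$ with $\tau u^{(j)}=\varphi_j$. Each $u^{(j)}$ differs from an element of $\mathcal C$ by an element of $\ker\tau$. It is therefore a limit in $\mathcal D$ of elements of $\mathcal C$ with the same trace. So $u$ is approximated in $\mathcal D$ by elements of $\mathcal C$, with convergence of $\mathcal J_\kappa$.

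Thus let $u=\phi V_0(\rho)+\psi$. Define on $\mathbb R^d$
$$z_n=\phi V_n(\rho)+\psi,\qquad \tilde z_n=\phi\tilde V_n(\delta)+\psi.$$
We claim that
$$[\tilde z_n]_\beta=o(B_n).\tag{4.10}$$
By Lemma 4.2(iii), the oscillation of $\tilde V_n$ over an interval of length $r\le\epsilon_n$ is at most
$$\big(o(\sqrt{M_n})\,r\big)^\beta\big(CM_n^{-1/2}\big)^{1-\beta}=o(M_n^{\beta-1/2})\,r^\beta.$$
For $\epsilon_n\le r\le\operatorname{diam}\Omega$, it is at most $Cr^s\le C(1+\epsilon_n^{s-\beta})r^\beta$. Moreover,
$$\epsilon_n^{s-\beta}\asymp M_n^{\beta-1/2}(\epsilon_nM_n)^{-\beta}=o(M_n^{\beta-1/2}).$$
Since $M_n^{\beta-1/2}=O(B_n)$ and $B_n\to\infty$, (4.10) follows.

Set
$$u_n=\max\big\{-B_n\delta^\beta,\ \min\{\tilde z_n,B_n\delta^\beta\}\big\},\qquad e_n=\mathbf 1_\Omega\tilde z_n-u_n.$$
By (4.10) and $[\delta^\beta]_\beta\le1$, we have $u_n\in\mathcal H^\beta_{B_n}$ for large $n$. In $\Omega$ we have $|e_n|=(|\tilde z_n|-B_n\delta^\beta)_+$, and on $\partial\Omega$ we have $\tilde z_n=M_n^{-1/2}\phi$. By (4.10), $e_n$ therefore vanishes outside $S_{T/M_n}$ for some fixed $T$. In that layer,
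$$\sqrt{M_n}\,\big|e_n(y+t\nu(y)/M_n)\big|=\big(|\phi(y)|-(1+o(1))\,t^\beta/\kappa_n\big)_+,$$
with $o(1)$ uniform in $y$ and $t$. Integrating as in (3.2) gives $\|M_ne_n\|^2\to P_\kappa(u)$. Since the supports shrink, $M_ne_n\rightharpoonup0$.

The Cauchy–Schwarz inequality and Lemma 4.1(iii) give
$$\|K_n*e_n\|^2\le\sup_xK_n(S_{T/M_n}-x)\,M_n\|e_n\|^2=o(1)\|M_ne_n\|^2\to0.$$
Also, by Lemma 4.2(iii),
$$\|L_n(\mathbf 1_\Omega\tilde z_n-z_n)\|\le2M_n\|\mathbf 1_\Omega\tilde z_n-z_n\|\to0.$$
Since $L_nz_n\to Au$ by Lemma 4.3, we conclude that
$$L_nu_n-f=(Au-f)-M_ne_n+o(1)\quad\text{in }L^2(\Omega).$$
The two terms on the right are asymptotically orthogonal, and $u_n\to u$. This proves (ii).

(iii) The infima are at most $\|f^*\|^2+\omega\|u^*\|^2$. By (i) and (ii), every subsequence of $(\hat u_n,\hat f_n)$ has a further subsequence that converges to a minimizer of $\mathcal J_\kappa$, with convergence of the losses. In both problems, the quadratic part of $\mathcal J_\kappa$ is strictly convex on $\mathcal D\times\mathcal F$, and $P_\kappa$ is convex. The minimizer is therefore unique, and the whole sequence converges. ∎

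**Theorem 4.7.** In the setting of Theorem 4.6:

(i) If $\alpha\le1$, then $(u_\kappa,f_\kappa)=(u^*,f^*)$. If $\alpha>1$, this holds if and only if
$$B_n\epsilon_n^{\alpha(\beta-1/2)}\to\infty\qquad\text{or}\qquad\tau u^*=0.\tag{4.11}$$
When (4.11) fails, $u_\kappa\ne u^*$.

(ii) Let $\alpha>1$. The sources with $\tau u^*=0$ form a closed subspace of infinite codimension in $L^2(\Omega)$. It contains no nonzero nonnegative function.

(iii) In the inverse problem, suppose that $\alpha>1$ and (4.11) fails. Then $|f_\kappa|=B_f$ on a set of positive measure, so $f_\kappa\ne f^*$. Moreover, $\|f_\kappa-f^*\|\to\infty$ as $B_f\to\infty$.

*Proof.* (i) The stated conditions say exactly that $P_\kappa(u^*)=0$. In that case $\mathcal J_\kappa(u^*,f^*)=0$, so this pair is the minimizer.

If $P_\kappa(u^*)=\infty$, then $u_\kappa\ne u^*$. If $0<P_\kappa(u^*)<\infty$, then for small $t>0$ and every $f\in\mathcal F$,
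$$\mathcal J_\kappa((1-t)u^*,f^*)=O(t^2)+(1-t)^{2+1/\beta}P_\kappa(u^*)<P_\kappa(u^*)\le\mathcal J_\kappa(u^*,f).$$
Again $u_\kappa\ne u^*$.

(ii) The first assertion follows from Lemma 2.2(ii). The Green function of $A$ is at least $c\,\delta(x)^s\delta(x')^s$ [5]. Hence $\tau A^{-1}f\ge c'\int_\Omega f\delta^s$ for smooth $f\ge0$. By continuity, this holds for every nonnegative $f\in L^2(\Omega)$.

(iii) Minimizing in $f$ shows that $f_\kappa$ is the pointwise truncation of $Au_\kappa$ to $[-B_f,B_f]$. If $|f_\kappa|<B_f$ almost everywhere, then $f_\kappa=Au_\kappa$. Varying $u_\kappa$ in a direction $\psi\in C_c^\infty(\Omega)$ leaves $P_\kappa$ unchanged, and so gives $\omega\langle u_\kappa-u^*,\psi\rangle=0$. This contradicts (i).

Each pair $(\psi,A\psi)$ with $\psi\in C_c^\infty(\Omega)$ is admissible for large $B_f$, and its loss is $\omega\|\psi-u^*\|^2$. Hence $\min\mathcal J_\kappa\to0$ as $B_f\to\infty$. It follows that $u_\kappa\to u^*$ and $Au_\kappa-f_\kappa\to0$ in $L^2(\Omega)$, and that $\tau u_\kappa\to0$ in $L^2(\partial\Omega)$. If $\|f_\kappa\|$ stayed bounded along a sequence, then $u_\kappa\rightharpoonup u^*$ in $\mathcal D$ along it. This would force $\tau u^*=0$, a contradiction. ∎

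For $\alpha>1$ and $\tau u^*\ne0$, the exact rule for choosing $B\to\infty$ is as follows.

| Trial class | Condition for consistency |
|---|---|
| Lipschitz constant at most $B$, zero outside $\Omega$ | $B\gg\epsilon^{-\alpha/2}$ |
| $\delta^{\alpha/2}u_{NN}$, with $u_{NN}$ bounded by $B$ | $B\gg\epsilon^{-\alpha(\alpha-1)/2}$ |
| $\delta^{\beta}u_{NN}$, with $u_{NN}$ bounded by $B$ and $\beta\le1/2$ | no further condition |

For bounded $f^*$, we have $u^*\in C^{s}(\mathbb R^d)$ [17]. Thus $\mathcal H^{s}_B$ contains the exact solution for all large $B$, and yet it obeys the threshold in the second row. The failure is therefore not caused by an inability to represent $u^*$.

A change in the loss avoids the threshold.

**Proposition 4.8.** Let
$$\mathcal L_n^w(u,f)=\|(\delta+\epsilon_n)^s(L_nu-f)\|^2+\omega\|u-u^*\|^2.$$
For all $\alpha$ and $\beta$, and any $\epsilon_n\to0$ and $B_n\to\infty$, we have $\inf_{\mathcal U_n\times\mathcal F}\mathcal L_n^w\to0$. Every sequence in $\mathcal U_n\times\mathcal F$ with $\mathcal L_n^w(u_n,f_n)\to0$ satisfies $u_n\to u^*$ and $f_n\rightharpoonup f^*$ in $L^2(\Omega)$.

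*Proof.* For $\psi\in C_c^\infty(\Omega)$,
$$\mathcal L_n^w(\psi,f^*)\to\|\delta^sA(\psi-u^*)\|^2+\omega\|\psi-u^*\|^2.$$
By Corollary 4.4(i), this limit can be made arbitrarily small.

If the loss tends to zero, Lemma 4.1(i) bounds $\mathcal E_n(u_n)$. By Lemma 4.1(ii), every subsequence has a limit point $(u,f)\in\mathcal D\times\mathcal F$ with $Au=f$. In the forward problem $f=f^*$, and in the inverse problem $u=u^*$. Either identity implies the other. ∎

## 5 Examples

Let $\Omega$ be the unit ball and let $\alpha>1$. The following computations are exact.

### 5.1 Radial sources

Consider the forward problem with $\beta=1$ and a radial source $f^*$. The formula for the Green function of the ball [4] gives, for $g\in C_c^\infty(\Omega)$,
$$\tau A^{-1}g(y)=\frac{2^{1-s}}{|S^{d-1}|\,\Gamma(s)}\int_\Omega\frac{(1-|x|^2)^s}{|x-y|^d}\,g(x)\,dx.$$
Integrating in $y$, we obtain
$$\int_{\partial\Omega}\tau A^{-1}g\,dy=\langle g,\Psi\rangle,\qquad \Psi(x)=\frac1{\Gamma(s)}\Big(\frac{1-|x|^2}{2}\Big)^{s-1}.$$
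Here $\Psi$ is the classical large $s$-harmonic function [1]. It lies in $L^2(\Omega)$ because $\alpha>1$, so the last identity extends to all $g\in L^2(\Omega)$.

Let $\Pi$ be the orthogonal projection onto the span of $\Psi$, and suppose that $\tau u^*\ne0$. By uniqueness, $u_\kappa$ is radial. For radial $u$, the trace is constant and is determined by $\Pi Au$. Hence $Au_\kappa=f^*-(1-\vartheta)\Pi f^*$ for some $\vartheta$. For finite $\kappa$, this number minimizes
$$(1-\vartheta)^2\,\frac{|S^{d-1}|^2|\tau u^*|^2}{\|\Psi\|^2}+\frac\kappa3\,|S^{d-1}|\,|\vartheta\,\tau u^*|^3.$$
Therefore
$$\vartheta=\frac{2}{1+\sqrt{1+2\kappa|\tau u^*|\,\|\Psi\|^2/|S^{d-1}|}},$$
and $\vartheta=0$ when $\kappa=\infty$. In the limit, the method solves the equation with the source $f^*-(1-\vartheta)\Pi f^*$.

For $d=2$, $f^*=1$ and $\kappa=\infty$, we get
$$\frac{\min\mathcal J_\infty}{\|f^*\|^2}=\frac{\|\Pi f^*\|^2}{\|f^*\|^2}=\frac{4(\alpha-1)}{\alpha^2}.$$
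This ratio is $5/9$, $8/9$ and $80/81$ for $\alpha=1.2$, $1.5$ and $1.8$. For comparison, the zero function has ratio $1$.

### 5.2 The standard benchmark

The experiments in [19] use $u^*=(1-|x|^2)_+^{1+\alpha/2}$, for which $\tau u^*=0$. By Theorem 4.7, the method is consistent for this example under every scaling of $\epsilon$ and $B$. This benchmark therefore cannot reveal the threshold, while any nonzero nonnegative source is subject to it.

For $d=2$ and $\alpha=1.5$, the critical Lipschitz scale $\sqrt{M_\epsilon}$ is about $54$ at $\epsilon=10^{-2}$, the value used in [19]. It is about $5.4\times10^4$ at $\epsilon=10^{-6}$, the value used for the MC-fPINNs baselines in [13, 15].

## 6 Conclusion

We have identified the limit of the expected MC-fPINNs loss as the cut-off is removed, for every order $\alpha$ and every relative scaling of $\epsilon\to0$ and $B\to\infty$. For $\alpha>1$, a layer of width $\epsilon^\alpha$ produces an explicit penalty on the fractional normal derivative. This gives a necessary and sufficient rule for choosing $B$, and the weighted residual makes the rule unnecessary.

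The results concern global near-minimizers of the expected loss. They give no convergence rates, and they do not describe a training run with too few collocation points to sample the layer. Finding the sample size at which the penalty becomes visible is a natural next problem.
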